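\documentclass[11pt]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\def\be{\begin{equation}}
\def\ee{\end{equation}}
\def\R{\mathbb R}
\def\PP{\mathbb P}
\def\cG{\mathcal G}
\def\cI{\mathcal I}
\def\cL{\mathcal L}
\def\cP{\mathcal P}
\def\cR{\mathcal R}
\def\cV{\mathcal V}
\def\dv{\operatorname{div}}
\def\re{\operatorname{Re}}
\def\Dom{\operatorname{Dom}}
\def\Var{\operatorname{Var}}

\begin{document}

\title[Backward problem in a no-slip channel]{A density theorem for the backward problem of the unforced Navier-Stokes equations in a periodic channel with no-slip walls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
(a). We consider the unforced Navier-Stokes equations in a flat periodic channel of dimension 2 or 3, with no-slip walls. Every state in the energy space is a strong limit of time zero values of smooth solutions which exist for all negative time. In particular, the states reached by the free flow at any given time are dense. This answers the question of Bardos and Tartar for this domain and zero force.

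(b). The main tool is a construction of ancient solutions of the equation linearized at a decaying sinusoidal shear flow. They satisfy the no-slip condition exactly and, at high frequency, follow a prescribed envelope across the channel.

(c). As a byproduct, every state in the domain of the Stokes operator is reached exactly, from a suitable initial value, with an arbitrarily small force which acts on the whole channel, vanishes on one time interval and is stationary on the next.
\end{abstract}
\maketitle

\section{Introduction}

This paper is about the backward problem for the Navier-Stokes equations
\be\label{ns}
\begin{cases}
\partial_tu+u\cdot\nabla u+\nabla p=\Delta u,\quad \dv u=0, & x\in D,\\
u=0, & x\in\partial D.
\end{cases}
\ee
A state $z$ and a time $T$ are given, and only the initial value is at our disposal. Can the solution be made to arrive at $z$, or near $z$, at time $T$?

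For the heat equation, exact arrival is the subject of Question 1 in Zhang \cite{Z}. By the time analyticity theorem of Dong and Zhang \cite{DZ}, backward solvability is governed by the growth of $\Delta^jz$. The reachable states are dense, since they include all finite sums of eigenfunctions. For a nonlinear equation even density may fail: periodic solutions of the viscous Burgers equation obey $u_x\le 1/t$. The following question goes back to Bardos and Tartar \cite{BT}, in dimension 2.

\medskip
Question: Are the states reached by the free Navier-Stokes flow at time $T$ dense in the energy space?
\medskip

The closest published result known to us is due to Constantin, Foias, Kukavica and Majda \cite{CFKM}.

{\it On the two dimensional torus, the states whose solutions extend to all negative time, with at most exponential growth, are dense in the energy space with respect to a norm weaker than the energy norm.}

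See \cite{Vu} for filtered equations and \cite{GT} for other models. The argument of \cite{CFKM} rests on the enstrophy identity. This identity is lost at a no-slip wall, and it is lost in dimension 3. Density of final states is known when more freedom is allowed, for example with a localized time dependent force \cite{Gl}, or within a class of periodic weak solutions for which no energy inequality is required \cite{NW}.

We answer the question positively for smooth solutions in a flat periodic channel with no-slip walls, in dimensions 2 and 3. The approximation holds in the energy norm and in stronger norms, and the solutions exist for all negative time. See Theorem \ref{thmain}. Curved walls and nonzero body forces are not covered by that theorem.

The starting point is the exact solution $e^{-n^2t}\sin(nx_2)e_1$, with $n$ large. It is unstable in the past and disappears soon after time $0$. We let it carry an unstable wave with a slowly varying amplitude. When both have died out, the time integral of their Reynolds stress has left behind a velocity of size one. Two more steps, which run forward in time, turn these velocities into arbitrary ones. See Sections 2 and 4.

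The main difficulty is at the walls. The wave has to satisfy the no-slip condition during the whole past, in which the Reynolds number tends to infinity. The channel holds $n$ periods of the shear flow, and the relevant spectral gaps have size $1/n$. In Section 3 we show that these gaps can be used as soon as the local Reynolds number exceeds $Cn$. At smaller Reynolds numbers the wave can be kept exponentially small near the walls.

Several ingredients come from earlier work. The instability of the sinusoidal flow and the continued fraction are due to Meshalkin and Sinai \cite{MS}. Counting unstable modes by an indefinite conserved form is classical, see \cite{LZ}. Building a solution on an unstable mode, with a remainder that vanishes faster in the past, is in the spirit of \cite{Gr} and \cite{ABC}. We use Kato's boundary corrector \cite{Ka} and Squire's transformation \cite{Sq}. The creation of a low frequency velocity by decaying shear waves, as in Lemma \ref{lewave} (b), is the mechanism of \cite{BP}, \cite{CP} and \cite{Pa}.

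Section 5 gives an application to the essentially time independent controls of \cite{Z}.

\section{Density of the states reached by the free flow}

We first fix the notation. Let $d=2$ or $3$ and $D=\{0<x_2<2\pi\}$. The variable $x_1$, and $x_3$ if $d=3$, is periodic, with arbitrary periods $L_1,L_3$. The pressure is periodic too. Other widths and viscosities follow by scaling. A vector is called horizontal if it is orthogonal to $e_2$, and $\mathcal Z$ is the lattice of horizontal wave vectors.

Let $\cV$ be the space of divergence free fields in $C_c^\infty(D)$, $H$ its closure in $L^2$, and $\PP$ the orthogonal projection on $H$. The Stokes operator is $A=-\PP\Delta$, with $\Dom(A)=H^2\cap H_0^1\cap H$. See \cite{So} for the standard facts on $A$ and on strong solutions. Constants $C,c>0$ may change from line to line, but never depend on $n$.

Let $\cG$ be the set of all $u(0)$, where $u$ is a smooth solution of (\ref{ns}) on $\overline D\times(-\infty,0]$ such that, for some $a>0$ and some positive integer $n$,
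\[
\|u(t)-ae^{-n^2t}\sin(nx_2)e_1\|_{L^2}\to0\qquad\text{as } t\to-\infty .
\]

\begin{theorem}\label{thmain}
Let $D$ be the channel above, with $d=2$ or $3$. Then $\cG$ is dense in $H$, in $H_0^1\cap H$ and in $\Dom(A)$, each with its own norm.

In particular, for any $z\in H$, $T>0$ and $\varepsilon>0$ there is a smooth solution of (\ref{ns}) on $[0,T]$ with $\|u(T)-z\|_{L^2}<\varepsilon$.
\end{theorem}

\begin{remark}
There is no smallness condition on $z$ or $T$. So (\ref{ns}) has no analogue of the bound $u_x\le1/t$ in the channel. A condition which is closed in $H^2$, and holds at time $T$ for all smooth solutions, holds for every element of $\Dom(A)$.
\end{remark}

We work in a space which is subcritical in both dimensions. For $f=\sum_{k\in\mathcal Z}f_k(x_2)e^{ik\cdot x}$ put
\[
\|f\|_X=\sum_k\|f_k\|_{L^2(0,2\pi)},\qquad \|f\|_Y=\sum_k\|f_k\|_{L^\infty(0,2\pi)},
\]
and let $X=\{f\in H:\|f\|_X<\infty\}$. Then $\|fg\|_X\le\|f\|_Y\|g\|_X$ and $\Dom(A)\subset X$. A fixed smooth function of $x$ and of periodic phases such as $nx_2$ is bounded in the $Y$ norm, uniformly in $n$.

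The operators $\PP$ and $A$ preserve each horizontal mode. On one mode, $\nabla e^{-tA}$ has norm at most $Ct^{-1/2}$ from $L^2$ to $L^2$. By $H^2$ regularity and interpolation in $x_2$, it has norm at most $Ct^{-3/4}$ from $L^2$ to $L^\infty$. Duality gives
\be\label{smooth}
\begin{aligned}
\|e^{-tA}\PP\dv F\|_X&\le Ct^{-1/2}\|F\|_X,\\
\|e^{-tA}\PP\dv(u\otimes v)\|_X&\le Ct^{-3/4}\|u\|_X\|v\|_X .
\end{aligned}
\ee
So (\ref{ns}) has a continuous local flow $S(t)$ on $X$, with a uniform existence time on bounded sets. For $t>0$ the same estimates bound $A^{1/5}u$ in $X$, hence $u$ in $L^4(D)$. By Serrin's criterion, the solutions are smooth for $t>0$, with bounds depending only on $t$ and on their bound in $X$.

Let $\cR$ be the closure of $\cG$ in $X$. Both sets are invariant under the local flow. We will show that $\cR=X$. For a symmetric matrix field $F$ write
\[
\cI F=-\PP\dv F,\qquad\text{so that}\quad (\cI F,\phi)=(F,\nabla\phi),\quad\phi\in\cV .
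\]
Three lemmas are needed. The first is proved in Sections 3 and 4.

\begin{lemma}[main lemma]\label{lemain}
There are smooth functions $\Sigma_1\le0\le\Sigma_2$ on $\R$, vanishing at $0$, with the following properties. The function $\beta=\Sigma_2-\Sigma_1$ is unbounded. With $\Sigma=\Sigma_1e_1\otimes e_1+\Sigma_2e_2\otimes e_2$, we have $\cI\Sigma(\xi)\in\cR$ for every real $\xi\in C_c^\infty(D)$.
\end{lemma}

\begin{lemma}\label{leimp}
Let $z_n\in\cR$, and let $V_n\in C([0,\infty);X)$ solve $\partial_tV_n+AV_n+\PP\dv(V_n\otimes V_n)=E_n$, with
\be\label{hyp}
\|V_n(t)\|_Y\le\frac{Cn}{1+n^2t},\qquad \|z_n-V_n(0)\|_X+\int_0^\infty\|E_n\|_Xdt\le C .
\ee
Suppose $z\in H$ and, for all $\phi\in\cV$,
\be\label{lim}
(z_n,\phi)+\int_0^\infty(V_n\otimes V_n,\nabla\phi)\,dt\to(z,\phi).
\ee
Then $z\in\cR$.
\end{lemma}

\begin{proof}
Write $S(t)z_n=V_n+\rho$ and $f(\tau)=\|\rho(\tau/n^2)\|_X$. By (\ref{smooth}), with $\tau=n^2t$,
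\[
f(\tau)\le C+C\int_0^\tau\frac{f(\tau')\,d\tau'}{(\tau-\tau')^{1/2}(1+\tau')}+Ct^{1/4}\sup_{[0,\tau]}f^2 .
\]
The integral of the kernel over $(0,\tau)$ tends to $0$ as $\tau\to\infty$. On bounded intervals we use Gronwall's inequality for singular kernels. Thus $f\le C'$ as long as the last term is at most $1$. By continuity, the solution exists and $\|\rho\|_X\le C'$ on a time interval independent of $n$.

Let $t_n=n^{-1/2}$ and $z_n'=S(t_n)z_n\in\cR$. This sequence is bounded in $X$. Both $\int_0^{t_n}\|V_n\|_Ydt$ and $\int_{t_n}^\infty\|V_n\|_Y^2dt$ tend to $0$. So the weak form of (\ref{ns}) and (\ref{lim}) give $z_n'\rightharpoonup z$ in $H$. By Fatou's lemma, $z\in X$.

By smoothing, a subsequence of $S(t)z_n'$ converges in $X$ for all small $t>0$. The limit solves the integral equation with initial value $z$, so it is $S(t)z$. Hence $S(t)z\in\cR$, and we let $t\to0$.
\end{proof}

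A sequence of horizontal fields $J_n(x_2)$ will be called a {\it wall jet} if $|J_n|\le Cn$ and $J_n$ is supported within $1/n$ of the walls. We write $\langle\cdot\rangle$ for the mean in the phase variables, and $\Var G=\langle G^2\rangle-\langle G\rangle^2$.

\begin{lemma}\label{lewave}
Let $z\in X$.

(a). If $J_n$ is a wall jet and $z+J_n\in\cR$ for large $n$, then $z\in\cR$.

(b). Let $0\ne k\in\mathcal Z+\R e_2$, and let $b\perp k$ be a unit vector. Let $F(\theta,x)$ be a smooth symmetric matrix, $2\pi$ periodic in $\theta$ and compactly supported in $x\in D$, with $Fk=Gb+Pk$ for scalar functions $G,P$. If $z+\cI[F(nk\cdot x,x)]\in\cR$ for all $n$, then
\[
z+\cI\Big(\langle F\rangle+\frac{\Var G}{2|k|^2}\,b\otimes b\Big)\in\cR .
\]
\end{lemma}

\begin{proof}
We apply Lemma \ref{leimp}. In (a), let $V_n$ solve the Dirichlet heat equation in $x_2$ with initial value $J_n$. Then $E_n=0$, and comparison with the half line gives $|V_n|\le C\min\{n,(nt)^{-1}\}$. For $\phi\in\cV$ we have $(V_n\otimes V_n,\nabla\phi)=0$, and $(J_n,\phi)=0$ for large $n$.

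In (b), solve $g_\tau=|k|^2g_{\theta\theta}$ with $g(0)=\langle G\rangle-G$, and set
\[
V_n=|k|^{-2}\big(b\,k\cdot\nabla-k\,b\cdot\nabla\big)\big[g(n^2t,nk\cdot x,x)\big].
\]
This field is divergence free, and equals $ng_\theta b+O(e^{-cn^2t})$ in the $Y$ norm. Since $b\perp k$, the terms of order $n^3$ in the equation cancel, so $\|E_n\|_X\le Cn^2e^{-cn^2t}$. The field $nP_\theta k$ is a gradient up to $O(1)$. Therefore $\cI[F(nk\cdot x,x)]-V_n(0)$ is bounded in $X$, and (\ref{hyp}) holds. Finally $\int_0^\infty\langle g_\theta^2\rangle d\tau=\Var G/(2|k|^2)$, and averaging in $\theta$ identifies the limit in (\ref{lim}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmain}]
There are 3 steps. Let $\chi_n(x_2)\in[0,1]$ be smooth and compactly supported, equal to $1$ at distance at least $1/n$ from the walls, with $|\chi_n'|\le Cn$. For a constant vector $b$, both $\cI(\chi_nb\otimes b)$ and $\cI(\chi_n^2b\otimes b)$ are wall jets.

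\medskip
{\it Step 1.} Let $b_0=(e_2-e_1)/\sqrt2$. We show that $\cR$ contains the linear space
\[
\mathcal E=\{\cI(g\,b_0\otimes b_0):g\in C_c^\infty(D)\}.
\]
Take $k=2\pi L_1^{-1}(e_1+e_2)$. Let $\Xi(\theta,x)$ be smooth, periodic in $\theta$ and compactly supported in $x$. Lemma \ref{lemain} and Lemma \ref{lewave} (b) give
\be\label{var}
\cI\Big(\langle\Sigma(\Xi)\rangle+\tfrac18\Var\beta(\Xi)\,b_0\otimes b_0\Big)\in\cR .
\ee

First let $g\ge0$. Pick $\xi_*$ with $M=\beta(\xi_*)$ large. Choose $\omega\in C_c^\infty(-1,1)$, with values between $0$ and $\xi_*$, and equal to $\xi_*$ on so much of the interval that
\[
I:=\frac1{2\pi}\int\beta(\omega)^2\ge\frac{M^2}4,\qquad\frac1{2\pi}\int\beta(\omega)\le M .
\]
Let $\chi\in C_c^\infty(D)$ equal $1$ on the support of $g$. Put $l=\epsilon+8g/I$, which lies in $(0,1)$ for large $M$ and small $\epsilon>0$. Define $\Xi=\chi(x)\omega(\theta/l(x))$ for $|\theta|\le\pi$. For any smooth $f$ with $f(0)=0$,
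\[
\langle f(\Xi)\rangle\to\frac{8g}{2\pi I}\int f(\omega)\quad\text{in }C^\infty\text{ as }\epsilon\to0 .
\]
So $\langle\beta(\Xi)^2\rangle\to8g$. Since $|\Sigma_1|+|\Sigma_2|=\beta$, the limits of $\langle\Sigma(\Xi)\rangle$ and $\langle\beta(\Xi)\rangle$ are $g$ times constants of size $O(1/M)$. Letting $\epsilon\to0$ and then $M\to\infty$ in (\ref{var}), we get $\cI(g\,b_0\otimes b_0)\in\cR$.

For general $g$, apply this to $g+K\chi_n$ with $K>\sup|g|$, and use Lemma \ref{lewave} (a).

\medskip
{\it Step 2.} We show that $\cI F\in\cR$ for every symmetric $F\in C_c^\infty(D)$.

The set $\mathcal K=\{z:z+\mathcal E\subset\cR\}$ contains $0$. Let $k\in\mathcal Z+\R e_2$ be neither parallel nor orthogonal to $b_0$, and let $b$ be the normalized projection of $b_0$ on $k^\perp$. Apply Lemma \ref{lewave} (b) to a suitable multiple of $h(x)\cos\theta\,b_0\otimes b_0$, at every point of $z+\mathcal E$. We obtain
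\be\label{add}
z\in\mathcal K,\ h\in C_c^\infty(D)\quad\Longrightarrow\quad z+\cI(h^2b\otimes b)\in\mathcal K .
\ee
The allowed directions of $k$ are dense. Hence the vectors $\pm b$ are dense in the sphere, and we can choose $b_j$ among them so that the $b_j\otimes b_j$ form a basis of the symmetric matrices. Write $F=\sum g_jb_j\otimes b_j$. Apply (\ref{add}) successively with $h_j=\chi_n\sqrt{K+g_j}$, where $K$ is large. This puts $\cI F$ plus a wall jet in $\cR$, and Lemma \ref{lewave} (a) removes the jet.

\medskip
{\it Step 3.} Let $z\in\cV$ have finitely many horizontal modes. Add a wall jet $J_n\in\cV$ so that $z'=z+J_n$ has mean zero. We solve $\dv F=-z'$ mode by mode, with $F$ symmetric, compactly supported and $F_{22}=0$.

The zero mode of $z'$ is horizontal, and we integrate it in $x_2$ to get $F_0e_2$. For $k\ne0$, first choose the horizontal vector $F_ke_2$ with $ik\cdot F_ke_2=-z'_k\cdot e_2$. The remaining equation prescribes the value on $k$ of the symmetric horizontal block of $F_k$, and it is solved algebraically.

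By Step 2 and Lemma \ref{lewave} (a), $z\in\cR$. Such $z$ are dense in $X$, so $\cR=X$.

Finally let $z\in\Dom(A)$, and take $z_j\in\cG$ with $z_j\to z$ in $X$. For small $t>0$, the states $S(t)z_j\in\cG$ tend to $S(t)z$ in $C^\infty(\overline D)$. Also $S(t)z\to z$ in $H^2$ as $t\to0$. So $\cG$ is dense in $\Dom(A)$, and therefore in the other two spaces.
\end{proof}

\section{A backward problem for the linearized equation}

In this section $U=\sin y$ and $\Lambda=\alpha^2-\partial_y^2$. We linearize the two dimensional equations, in variables $(\tau,\theta,y)$, at the solution $e^{-\tau}Ue_1$. We use the time variable
\[
s=-e^{-\tau}<0,\qquad\text{and write}\quad\nu=1/|s| .
\]
A perturbation $\nabla^\perp(e^{i\alpha\theta}\psi)$, where $\nabla^\perp=(\partial_y,-\partial_\theta)$, is governed by the Orr-Sommerfeld equation
\be\label{os}
\cP\psi:=\Lambda\psi_s+i\alpha U(\Lambda-1)\psi+\nu\Lambda^2\psi=0 .
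\ee
Let $I_n=(0,2\pi n)$. The no-slip condition is $\psi=\psi_y=0$ on $\partial I_n$.

\begin{theorem}\label{thlin}
There are $\sigma_0\in(\frac14,\frac12)$, $s_0<-1$ and a solution $\varphi$ of (\ref{os}) with $\alpha=\frac12$, defined for $s\le s_0$ and $2\pi$ periodic in $y$, such that the following hold.

(a). $\varphi(s,y)=\overline{\varphi(s,y+\pi)}$. For a positive function $\Theta(s)$ with $\Theta'\ge\sigma_0\Theta$, we have $\|\varphi(s)\|_{C^{20}}\le C\Theta(s)$ and $|\int_0^{2\pi}\varphi\,dy|\ge c\,\Theta(s)$.

(b). Let $a\in C_c^\infty(0,2\pi)$ and $C_*>0$. There are $s_1\le s_0$ and $C$ with the following property. For all large $n$ and real $\alpha$ with $|\alpha-\frac12|\le C_*/n$, equation (\ref{os}) has a no-slip solution $\psi$ on $(-\infty,s_1]\times I_n$ with
\be\label{env}
\|\psi(s,y)-a(y/n)\varphi(s,y)\|_{C^1(I_n)}\le Cn^{-1}e^{\sigma_0s}.
\ee
\end{theorem}

\begin{remark}
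The energy estimate bounds the growth rate of every linear perturbation by $\frac12\max|U'|=\frac12$. The inequality $2\sigma_0>\frac12$ is what allows the passage to the nonlinear problem.
\end{remark}

We begin with the inviscid equation. Put $\Lambda_q=\alpha^2-(\partial_y+iq)^2$. If the vorticity is $e^{iqy}\zeta$ with $\zeta$ periodic, then (\ref{os}) becomes
\be\label{vort}
\zeta_s=\cL\zeta-\nu\Lambda_q\zeta,\qquad\cL=\cL_{\alpha,q}=-i\alpha U(1-\Lambda_q^{-1}).
\ee
For real $\alpha,q$, the operator $\cL$ is a compact perturbation of $-i\alpha U$. So its spectrum in $\re\lambda>0$ consists of isolated eigenvalues, with smooth eigenfunctions. They correspond to Floquet solutions of the Hill equation
\be\label{hill}
-\psi''+Q\psi=0,\qquad Q=\alpha^2-\frac{i\alpha U}{\lambda+i\alpha U}.
\ee
Let $(M_{ij})$ be its monodromy matrix on $[0,2\pi]$, and let $\mathcal D(\lambda)$ be half of the trace. Then $\lambda$ is an eigenvalue of $\cL_{\alpha,q}$ if and only if $\mathcal D(\lambda)=\cos2\pi q$. Conjugation and the shift $y\to y+\pi$ show that $\mathcal D$ is real for real $\lambda,\alpha$.

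\begin{lemma}\label{lespec}
Let $\alpha=\frac12$.

(a). The spectrum of $\cL_{1/2,0}$ in $\re\lambda>0$ is one algebraically simple eigenvalue $\sigma\in(\frac14,\frac12)$. It has an eigenfunction $\zeta_*$ with nonzero mean and $\zeta_*(y)=\overline{\zeta_*(y+\pi)}$.

(b). For real $q$, every eigenvalue of $\cL_{1/2,q}$ with $\re\lambda>\frac14$ is real and at most $\sigma$.

(c). If $\re\lambda\ge\frac14$, then $M_{12}\ne0$. That is, (\ref{hill}) has no nonzero solution with $\psi(0)=\psi(2\pi)=0$.
\end{lemma}

\begin{proof}
We may assume $0\le q\le\frac12$. Let $\zeta_j$ be the Fourier coefficients of $\zeta$, and put $a_j=\frac14+(j+q)^2$, $\rho_j=1-1/a_j$, $b_j=\rho_j\zeta_j$ and $\mu=4\lambda$. The eigenvalue equation is
\be\label{rec}
\mu\zeta_j=b_{j+1}-b_{j-1}.
\ee

Suppose $q<1-\sqrt3/2$. Then $\rho_j>0$ for $j\ne0$. The form $\sum\rho_j|\zeta_j|^2$ is conserved by $e^{s\cL}$. Letting $s\to-\infty$, we see that it vanishes on the span of the generalized eigenvectors with $\re\lambda>0$. It is positive definite on the hyperplane $\zeta_0=0$, so this span has dimension at most one. As (\ref{rec}) has real coefficients, the eigenvalue, if there is one, is real.

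Suppose $q\ge1-\sqrt3/2$. Then $\rho_j\le0$ exactly for $j=-1,0$. Multiplying (\ref{rec}) by $|\rho_j|\bar\zeta_j$ and summing, we find
\[
\re\mu\sum|\rho_j||\zeta_j|^2=2\re(\bar b_{-2}b_{-1})-2\re(\bar b_0b_1).
\]
With $p=j+q+\frac12$ we have the identity
\[
1+\rho_j\rho_{j+1}=\frac{(2p^2-1)^2}{2a_ja_{j+1}}\ge0 .
\]
So $|\rho_{-2}\rho_{-1}|$ and $|\rho_0\rho_1|$ are at most $1$, and this gives $\re\mu\le1$.

Now let $q=0$, so that $\rho_0=-3$ and $\rho_1=\frac15$. For $\mu\ge1$ and $j\ge1$ define $r_j>0$ by the continued fraction $r_j=1/(\mu/\rho_j+r_{j+1})$. It converges uniformly in $\mu$, and $r_j<\rho_j/\mu$. Set $b_0=1$, $b_j=-r_jb_{j-1}$ and $b_{-j}=(-1)^jb_j$. Then (\ref{rec}) holds for $j\ne0$, and for $j=0$ it reads $\mu=6r_1$. At $\mu=1$ we have $6r_1=6/(5+r_2)>1$. At $\mu=2$ we have $6r_1<1$. So there is a root $\mu\in(1,2)$, and the corresponding $b_j$ decay geometrically. This proves (a).

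For real $\lambda>\sigma$ we have $\mathcal D(\lambda)\ne1$ by (a), and $\mathcal D(+\infty)=\cosh\pi$. Hence $\mathcal D>1$ on $(\sigma,\infty)$, which completes (b).

For (c), expand $\zeta=\Lambda\psi$ in the basis $f_j=\pi^{-1/2}\sin(jy/2)$, $j\ge1$. The eigenvalues of $1-\Lambda^{-1}$ are now $\rho_j=1-4/(1+j^2)$. Thus $\rho_1=-1$, $\rho_2=\frac15$, and $0<\rho_j<1$ for $j\ge2$. Write $\zeta-\psi=b_-+b_+$, where $b_-$ is the $f_1$ component. Pairing $\lambda\zeta=-\frac i2U(b_-+b_+)$ with $b_+-b_-$ gives
\[
\re\lambda\sum|\rho_j||\zeta_j|^2\le|(Ub_-,b_+)|\le\frac K2\sum|\rho_j||\zeta_j|^2,
\]
where $K^2=\sum_{j\ge2}\rho_j(Uf_1,f_j)^2$. We compute $\|Uf_1\|^2=\frac12$ and $(Uf_1,f_2)=\frac{32}{15\pi}>\frac23$. So $K^2\le\frac12-\frac45\cdot\frac49<\frac14$, and $\re\lambda<\frac14$.
\end{proof}

The simple eigenvalue extends holomorphically to a function $\sigma(\alpha,q)$ near $(\frac12,0)$. By part (b), $\partial_q\sigma(\frac12,0)=0$. Hence
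\be\label{flat}
|\sigma(\alpha,q)-\sigma|\le C_0\big(|\alpha-\tfrac12|+|q|^2\big).
\ee
Fix a small real $q_1>0$ and put $\lambda_1=\sigma(\frac12,q_1)$. From $\mathcal D(\sigma(\frac12,q))=\cos2\pi q$ and its derivative, we get
\[
\tfrac14<\lambda_1<\sigma,\qquad|\mathcal D(\lambda_1)|<1,\qquad\mathcal D'(\lambda_1)\ne0 .
\]
Let $G_\lambda(y,y')$ be the Dirichlet Green's function of (\ref{hill}) on $I_n$.

\begin{lemma}\label{legreen}
(a). For real $\alpha$ near $\frac12$ and large $n$, there is $\gamma$ with $|\gamma-\lambda_1|\le C/n$ such that $|G_\lambda|\le C$ on the line $\re\lambda=\gamma$.

(b). Fix $\gamma>\sigma$. For real $\alpha$ close enough to $\frac12$, we have $|G_\lambda(y,y')|\le C_\gamma e^{-c_\gamma|y-y'|}$ on the line $\re\lambda=\gamma$.
\end{lemma}

\begin{proof}
We compactify each line by the point $\lambda=\infty$, where $Q=\alpha^2$. For $\alpha=\frac12$, Lemma \ref{lespec} shows that $\mathcal D\notin[-1,1]$ on the line in (b). The same is true on $\re\lambda=\lambda_1$, except at $\lambda_1$ itself. So $\mathcal D^2-1$ and $M_{12}$ stay away from $0$ on these lines, and this persists for nearby lines and nearby $\alpha$.

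Let $m^{\pm1}$, with $|m|\le1$, be the Floquet multipliers. Normalize the Floquet solutions by $\psi_\pm(0)=1$, so that $\psi_\pm'(0)=(m^{\pm1}-M_{11})/M_{12}$. Their Wronskian stays away from $0$, and $|\psi_\pm(y)|\le C|m|^{\pm y/2\pi}$. The solutions $\psi_--\psi_+$ and $\psi_+-m^{2n}\psi_-$ vanish at $0$ and at $2\pi n$ respectively. Hence
\[
|G_\lambda(y,y')|\le C\,\frac{|m|^{|y-y'|/2\pi}}{|1-m^{2n}|}.
\]
In case (b), and in case (a) away from $\lambda_1$, we have $|m|\le1-c$, which suffices.

Near $\lambda_1$ the multipliers are $e^{\pm2\pi iq(\lambda)}$. Here $q(\lambda)=(2\pi)^{-1}\arccos\mathcal D(\lambda)$ is holomorphic, is real on the real axis, and has $|q'|\ge c$. Choose $\gamma$ within $C/n$ of $\lambda_1$ with $e^{4\pi inq(\gamma)}=-1$. Then $q(\gamma+it)=q(\gamma)+iq'(\gamma)t+O(t^2)$. For $|t|\le1/n$ this gives $\re m^{2n}\le0$. For $1/n\le|t|\le c$ it gives $|m^{2n}|\le e^{-c}$. In both cases $|1-m^{2n}|\ge c$.
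\end{proof}

The next lemma restores the viscosity and the no-slip condition. Its point is that the boundary layer is tested against the pointwise bound for $G_\lambda$, which does not grow with $n$.

\begin{lemma}\label{lesolve}
Let $\alpha,\gamma\in[\frac14,1]$ and $0<\kappa\le1$. Suppose $|G_\lambda(y,y')|\le K_0e^{-\kappa|y-y'|}$ on $\re\lambda=\gamma$. There are $c_0,C>0$, depending only on $K_0$, with the following property. Let $\nu$ in (\ref{os}) be any positive Lipschitz function on $\R$ with $|\nu'|\le\nu\le\nu_0:=c_0\kappa$. If $e^{-\gamma s}h\in L^2(\R\times I_n)$, then $\cP\psi=h$ has a no-slip solution on $\R\times I_n$ with
\be\label{solve}
\|\psi(s)\|_{H^2(I_n)}\le Cn\,\nu(s)^{-1/2}e^{\gamma s}\,\|e^{-\gamma s}h\|_{L^2(\R\times I_n)}.
\ee
\end{lemma}

\begin{proof}
We have $e^{-\gamma s}\cP e^{\gamma s}=\cP_0+\nu\Lambda^2$, where $\cP_0=(\partial_s+\gamma+i\alpha U)\Lambda-i\alpha U$. Let $v\in C_c^1(\R;H^3\cap H_0^2)$, and apply the adjoint:
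\[
g=\Lambda(-\partial_s+\gamma-i\alpha U)v+i\alpha Uv+\nu\Lambda^2v .
\]
Write $|g|$ for the norm of $g$ in $L^2_sH^{-1}_y$. Other norms and inner products include integration over $s\in\R$. Divide $I_n$ into $n$ intervals $J$ of length $2\pi$, and put
\[
M=\max_J\|v\|_{L^2(\R\times J)},\qquad M'=M+|g| .
\]

\medskip
{\it Step 1. A local energy estimate.} Let $\omega=\exp(-\epsilon\sqrt{1+(y-y_0)^2})$, where $\epsilon$ is a small absolute constant. Put
\[
N_0=\|\omega v\|,\quad N_1=N_0+\|\omega v_y\|,\quad N_2=\|\sqrt\nu\,\omega\Lambda v\|,\quad N_3=\|\omega v_s\|+\|\omega v_{sy}\| .
\]
Pair $g$ with $\omega^2v$ and take real parts. The time derivative leaves only the integral of $v_{sy}(\omega^2)'\bar v$. The top order transport term $i\alpha U\omega^2|v_y|^2$ is imaginary. The viscous term is $N_2^2+O(\sqrt{\nu_0}N_1N_2)$. So
\[
N_1^2+N_2^2\le C(N_0N_1+N_0N_3+|g|N_1).
\]
Pairing with $\omega^2v_s$, and using $|\nu'|\le\nu$, gives
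\[
N_3^2\le CN_2^2+C(N_1+N_2+|g|)N_3 .
\]
Together these yield $N_1+N_2\le C(N_0+|g|)$. Since $N_0\le CM$, for every $J$,
\be\label{loc}
\|v\|_{L^2H^1(J)}+\|\sqrt\nu\,\Lambda v\|_{L^2L^2(J)}\le CM' .
\ee

\medskip
{\it Step 2. A bound for $M$.} Let $J_0$ attain the maximum. Let $\chi\ge0$ be a smooth cutoff, equal to $1$ on $J_0$ and supported within distance $1$ of it. Solve $\cP_0\phi=\chi v$, with $\phi=0$ on $\partial I_n$, by Fourier transform in $s$. The equation becomes $-\hat\phi''+Q\hat\phi=\chi\hat v/(\lambda+i\alpha U)$ on $\re\lambda=\gamma$, and $|\lambda+i\alpha U|\ge c|\lambda|$ there. The bound for $G_\lambda$, this equation, and (\ref{loc}) give
\be\label{test}
\|\phi\|_{L^2H^3(J)}+\|\phi_s\|_{L^2H^3(J)}\le CM'e^{-\kappa\operatorname{dist}(J,J_0)} .
\ee

Let $\delta=\sqrt{\nu_0}$. Fix a smooth $\vartheta$ supported in $[0,1)$, with $\vartheta(0)=0$ and $\vartheta'(0)=1$. Let $\phi^c$ be the sum of $\phi_y(s,0)\,\delta\,\vartheta(y/\delta)$ and the corresponding term at the other wall. Then $\phi-\phi^c$ takes values in $H_0^2$, and
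\[
\|\phi^c\|_{L^2H^1}+\|\phi^c_s\|_{L^2H^1}\le C\delta^{1/2}M',\qquad\|\Lambda\phi^c\|\le C\delta^{-1/2}M' .
\]
Integration by parts gives
\[
(v,\chi v)=(g,\phi-\phi^c)+(v,\cP_0\phi^c)+(\nu\Lambda v,\Lambda\phi^c)-(\nu\Lambda v,\Lambda\phi).
\]
The first term on the right is at most $C\sqrt n|g|M'$. By (\ref{loc}) near the walls, the next two are at most $C\nu_0^{1/4}M'^2$. In the last term we move one derivative from $v$ to $\Lambda\phi$. By (\ref{loc}) and (\ref{test}), it is at most $C\nu_0\kappa^{-1}M'^2$. Thus
\[
M^2\le C(c_0^{1/4}+c_0)M'^2+C\sqrt n|g|M' .
\]
For small $c_0$ we get $M'\le C\sqrt n|g|$. Summing (\ref{loc}) over $J$ gives $\|v\|_{L^2H^1}\le Cn|g|$.

\medskip
{\it Step 3. Duality.} By the Hahn-Banach theorem there is a weak solution of $\cP\psi=h$ with $\|e^{-\gamma s}\psi\|_{L^2H_0^1}\le Cn\|e^{-\gamma s}h\|$. Give $H_0^1$ the inner product $(\Lambda\cdot,\cdot)$. Let $\mathbb A$ be the self-adjoint operator of the form $\|\Lambda\psi\|^2$ on $H_0^2$; its domain is $H^3\cap H_0^2$. The weak equation says that $\psi_s+\nu\mathbb A\psi=F$, where $\|F(s)\|_{H^1}\le C(\|\psi(s)\|_{H^1}+\|h(s)\|_{L^2})$. Expanding in eigenfunctions of $\mathbb A$, the usual energy estimates give $\psi\in C(\R;H_0^2)$ and
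\[
\nu(s)\|\Lambda\psi(s)\|_{L^2}^2\le C\int_{s-1}^s\big(\|\psi\|_{H^1}^2+\|F\|_{H^1}^2\big)ds' .
\]
This proves (\ref{solve}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thlin}]
There are 3 steps. Fix $\frac14<\sigma_0<\lambda_1<\lambda_2<\sigma$.

\medskip
{\it Step 1. Solutions without walls.} Let $(\alpha,q)$ lie in a small complex neighborhood of $(\frac12,0)$. Let $\zeta_*$ and $\ell$ be the right and left eigenvectors for $\sigma(\alpha,q)$, holomorphic in $(\alpha,q)$, with $\ell(\zeta_*)=1$. Put $\cL'=\cL-\sigma(\alpha,q)\ell(\cdot)\zeta_*$. We claim that, if the neighborhood is small and $|s_0|$ is large, the propagator $\mathcal W(s,s')$ of $\cL'-\nu\Lambda_q$ on $H^{20}$ satisfies
\be\label{comp}
\|\mathcal W(s,s')\|\le Ce^{(s-s')/8},\qquad s'\le s\le s_0 .
\ee

At $(\frac12,0)$ we have $\cL'=\cL'_0=-\frac i2U+K$, where $K$ gains two derivatives. The spectrum of the bounded operator $\cL_0'$ lies in $\re\lambda\le0$. Let $\mathcal T$ be the propagator of $-\frac i2U-\nu\Lambda_q$. As $\re\Lambda_q\ge0$, differentiating the equation gives $\|\mathcal T(s,s')\|\le C(1+s-s')^{20}$. On intervals of a fixed length $l$, the difference $\mathcal T-e^{-i(s-s')U/2}$ is $O(\nu)$ as an operator losing two derivatives. In the Duhamel series this loss is made up by an adjacent factor $K$. So, in operator norm,
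\[
\mathcal W(s,s-l)=\mathcal T(s,s-l)+e^{l\cL_0'}-e^{-ilU/2}+o(1)
\]
as $s\to-\infty$ and $(\alpha,q)\to(\frac12,0)$. For a large fixed $l$, the norm is then at most $e^{l/8}$, and (\ref{comp}) follows.

Put $b=-\nu\,\ell(\Lambda_q(\zeta_*+w))$, and consider
\[
w_s=(\cL'-\nu\Lambda_q-\sigma(\alpha,q))w-\nu\Lambda_q\zeta_*-b(\zeta_*+w).
\]
By (\ref{comp}), Duhamel's formula from $-\infty$ is a contraction on the unit ball of $C_b((-\infty,s_0];H^{20})$, for large $|s_0|$. The solution is holomorphic in $(\alpha,q)$, and $\|w\|_{H^{20}}+|b|\le C/|s|$. The bounded function $\ell(w)$ solves $\ell(w)_s=-(\sigma(\alpha,q)+b)\ell(w)$, so it is zero. Therefore, with $\Theta=\exp(\sigma(\alpha,q)s+\int_{s_0}^sb)$, the function $\Theta(\zeta_*+w)$ solves (\ref{vort}). Define
\[
\varphi_{\alpha,q}=\Theta\,\Lambda_q^{-1}(\zeta_*+w),\qquad\varphi=\varphi_{1/2,0}.
\]
Then $\cP(e^{iqy}\varphi_{\alpha,q})=0$. At $(\frac12,0)$ the construction commutes with $f\mapsto\overline{f(\cdot+\pi)}$, so $b$ is real there. After decreasing $s_0$, part (a) follows.

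Fix a small $q_0>0$. For any small $\eta>0$ and large $n$, (\ref{flat}) gives
\be\label{flo}
\|\varphi_{\alpha,q}(s)\|_{C^4}+\|\partial_s\varphi_{\alpha,q}(s)\|_{C^2}\le C_\eta e^{(\sigma-\eta-C_0|q|^2)s},\qquad|q|\le2q_0 .
\ee
We take $q_0$ and $\eta$ so small that $\sigma-\eta-4C_0q_0^2\ge\lambda_2$. On a fixed small neighborhood of $(\frac12,0)$, Cauchy's estimate gives
\be\label{lip}
\|\varphi_{\alpha,q}(s)-\varphi(s)\|_{C^1}\le C\big(|\alpha-\tfrac12|+|q|\big)e^{\sigma_0s}.
\ee

\medskip
{\it Step 2. A wave packet which avoids the walls.} By Lemma \ref{legreen} (a), Lemma \ref{lesolve} applies with $\kappa=1/n$ on a line $\re\lambda=\gamma=\lambda_1+O(1/n)$. Fix $C_1$ so large that $R=C_1n$ satisfies $1/(R-1)\le c_0/n$. Let $K_1=2C_0C_1$, $\hat a(p)=\frac1{2\pi}\int a(x)e^{-ipx}dx$, and
\[
\Psi(s,y)=\int_{-q_0}^{q_0}n\hat a(nq)\,e^{-K_1nq^2}e^{iqy}\varphi_{\alpha,q}(s,y)\,dq .
\]
Then $\cP\Psi=0$. Substitute $q=p/n$ and use (\ref{lip}) and the rapid decay of $\hat a$. We find that $\Psi$ satisfies (\ref{env}).

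Let $y$ be within $2$ of a wall, and let $x$ be in the support of $a$. Then $|y-nx|\ge c_an$ for a constant $c_a>0$. Put $\delta=\min\{q_0/2,c_a/(3K_1)\}$. Deform $[-q_0,q_0]$ into the other three sides of a rectangle of height $\delta$, in the half plane where $e^{iq(y-nx)}$ decays. For $q=p\pm i\delta'$,
\[
|e^{-K_1nq^2}|\,e^{C_0|q|^2R}=\exp\big(-\tfrac12K_1np^2+\tfrac32K_1n\delta'^2\big).
\]
On the vertical sides this is at most $e^{-K_1nq_0^2/8}$. On the horizontal side, its product with $|e^{iq(y-nx)}|$ is at most $e^{-c_a\delta n/2}$.

Let $\chi(y)$ be a smooth cutoff, equal to $0$ within $1$ of the walls and to $1$ beyond distance $2$. The error $h=\cP(\chi\Psi)$ is supported within $2$ of the walls. The last two bounds and (\ref{flo}) give
\be\label{wall}
\|h(s)\|_{L^2}\le C_\eta ne^{-c_1n}
\begin{cases}
e^{(\sigma-\eta)s}, & -R\le s\le s_0,\\
e^{-(\sigma-\eta)R}e^{\lambda_2(s+R)}, & s\le-R .
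\end{cases}
\ee
Here $c_1>0$ does not depend on $\eta$. We now fix $\eta\le c_1/(4C_1)$.

\medskip
{\it Step 3. Removing the error.} We use Lemma \ref{lesolve} twice on a half line in $s$. Each time we extend $\nu$ by a constant and the source by zero.

First solve $\cP\psi_1=-h$ for $s\le1-R$, on the line $\gamma$ of Step 2. Since $\gamma\le\lambda_2-c$, (\ref{wall}) yields
\[
\|\psi_1(s)\|_{H^2}\le Cn^2e^{-c_1n}|s|^{1/2}e^{-(\sigma-\eta)R}e^{\gamma(s+R)} .
\]
Let $\chi_1(s)$ be a smooth cutoff, equal to $1$ for $s\le-R$ and to $0$ for $s\ge1-R$. The new error is
\[
h_1=\cP(\chi\Psi+\chi_1\psi_1)=(1-\chi_1)h+\chi_1'\Lambda\psi_1 .
\]
It vanishes for $s\le-R$, and $\|h_1(s)\|_{L^2}\le Cn^3e^{-c_1n}e^{(\sigma-\eta)s}$. Therefore
\[
\|e^{-(\sigma+\eta)s}h_1\|_{L^2L^2}\le Cn^4e^{-c_1n+2\eta R}\le Cn^4e^{-c_1n/2}.
\]

On the line $\sigma+\eta$, Lemma \ref{legreen} (b) provides a $\kappa$ independent of $n$. So we can solve $\cP\psi_2=-h_1$ for $s\le s_1$, with $s_1$ independent of $n$, and
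\[
\|\psi_2(s)\|_{H^2}\le Cn^5e^{-c_1n/2}|s|^{1/2}e^{(\sigma+\eta)s}.
\]
Both corrections are $O(n^{-1}e^{\sigma_0s})$ in $C^1$. Hence $\psi=\chi\Psi+\chi_1\psi_1+\psi_2$ proves part (b).
\end{proof}

\section{Proof of the main lemma}

The proof has 5 steps. We keep the notation $s=-e^{-\tau}$, and fix $\sigma_1\in(\frac14,\sigma_0)$.

\medskip
{\it Step 1. Ancient solutions on a period cell.} Consider the two dimensional equations with $\theta$ modulo $4\pi$ and $y$ modulo $2\pi$. Let
\[
\bar v=e^{-\tau}\sin y\,e_1,\qquad\Phi=\nabla^\perp\re(e^{i\theta/2}\varphi).
\]
For $\xi\in\R$ we look for a solution with mean zero of the form
\[
v_\xi=\bar v+w_\xi,\qquad w_\xi=\xi\Phi+r_\xi .
\]
Then $r=r_\xi$ must solve the equation linearized at $\bar v$, with source $-\dv(w_\xi\otimes w_\xi)$.

Since $|w_1w_2\cos y|\le\frac12|w|^2$, the linearized propagator has $L^2$ norm at most $e^{(s-s')/2}$. Parabolic smoothing costs only powers of $|s|$. So for $\frac12<\gamma<\gamma'$, Duhamel's formula from $-\infty$ takes sources of size $e^{\gamma's}$ in $H^{14}$ to solutions of size $e^{\gamma s}$ in $H^{15}$. As $2\sigma_0>\frac12$, the contraction principle gives, for very negative $s$, a unique $r_\xi$ with
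\be\label{rem}
\|r_\xi\|_{H^{15}}=O(e^{\gamma s})\quad\text{for every }\gamma<2\sigma_0 .
\ee
It is smooth in $\xi$, its $\xi$ derivatives obey the same bound, and $r_0=0$.

By the two dimensional theory, $v_\xi$ extends to all $\tau$. It decays exponentially as $\tau\to+\infty$, together with its derivatives in $\theta,y,\xi$. All these bounds are locally uniform in $\xi$. Hence
\[
\Sigma(\xi)=\int_{-\infty}^\infty\langle v_\xi\otimes v_\xi-\bar v\otimes\bar v\rangle\,d\tau
\]
is smooth, and $\Sigma(0)=0$.

By Theorem \ref{thlin} (a), both $\bar v$ and $\Phi$ are invariant under the symmetry $(v_1,v_2)\mapsto(-v_1,v_2)(2\pi-\theta,y+\pi)$. By uniqueness, so is $v_\xi$. Thus $\Sigma$ is diagonal. Call its entries $\Sigma_1$ and $\Sigma_2$. Clearly $\Sigma_2\ge0$.

\medskip
{\it Step 2. The stress is unbounded.} Write $v=v_\xi$. Let $Q(\tau)$ now denote the mean square of the part of $v$ with wave vectors $(\pm\frac12,0)$. This part is parallel to $e_2$, and all other nonzero wave vectors have length at least $1$. So with $Z=\langle|\nabla v|^2\rangle$,
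\[
\langle|v|^2\rangle\le Z+\tfrac34Q,\qquad\langle v_2^2-v_1^2\rangle\ge2Q-\langle|v|^2\rangle\ge\tfrac54Q-Z .
\]
For $\bar v$ these are equalities with $Q=0$. Subtracting the energy identities for $v$ and $\bar v$ gives $\int_\R(Z-\langle|\nabla\bar v|^2\rangle)d\tau=0$. Therefore
\be\label{beta}
\Sigma_1+\Sigma_2\le\frac34\int_\R Q\,d\tau,\qquad\beta=\Sigma_2-\Sigma_1\ge\frac54\int_\R Q\,d\tau .
\ee
In particular $\Sigma_1\le0$.

Given $s_*\le s_0$ and $0<\epsilon<1$, choose $\xi$ with $\xi\Theta(s_*)=\epsilon|s_*|$. Then $\xi\Theta(s)\le\epsilon|s_*|e^{\sigma_0(s-s_*)}$ for $s\le s_*$. The energy estimate for $r$ is
\[
\frac d{ds}\|r\|_{L^2}\le\Big(\frac12+\frac{C\xi\Theta}{|s|}\Big)\|r\|_{L^2}+\frac{C\xi^2\Theta^2}{|s|},
\]
with $C$ independent of $\xi$. Integrate from $-\infty$, using (\ref{rem}) and $2\sigma_0>\frac12$. We get $\|r\|_{L^2}\le C\epsilon^2|s_*|$ for $s\le s_*$. By Theorem \ref{thlin} (a), $\sqrt Q\ge(c\epsilon-C\epsilon^2)|s_*|$ on $[s_*-1,s_*]$.

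Fix $\epsilon$ small. Since $d\tau=ds/|s|$, (\ref{beta}) gives $\beta(\xi)\ge c\epsilon^2|s_*|$. Letting $s_*\to-\infty$ shows that $\beta$ is unbounded.

\medskip
{\it Step 3. A linear solution in the channel.} As $\cR$ is closed, it suffices to treat a real finite sum $\xi(x)=\sum_ka_k(x_2)e^{ik\cdot x}$, with $a_k\in C_c^\infty(0,2\pi)$. Choose $m_n\in2\pi L_1^{-1}\mathbb Z$ with $m_n=n/2+O(1)$, and set $\tau=n^2t$. For a family $f_\xi$ of functions on the cell, put
\[
f^\sharp(t,x)=f_{\xi(x)}(n^2t,\,2m_nx_1,\,nx_2).
\]
The field $\bar u_n=n\bar v^\sharp=ne^{-n^2t}\sin(nx_2)e_1$ solves (\ref{ns}). Suppose $f_\xi=\nabla^\perp\Gamma_\xi$, with $\langle\Gamma_\xi\rangle=0$ and $f_0=0$. We then put
\[
[f]_n=\partial_2\Gamma^\sharp\,e_1-\partial_1\Gamma^\sharp\,e_2 .
\]
This field is divergence free, compactly supported in $D$, and equal to $nf^\sharp+O(1)$.

For each $k$ in the sum, let $k_n=m_ne_1+k$, $\alpha=|k_n|/n$ and $b=k_n/|k_n|$. If $d=3$, let $b'$ be a horizontal unit vector orthogonal to $b$. If $d=2$, omit the terms with $b'$. Then
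\[
\alpha=\tfrac12+O(n^{-1}),\qquad\mu:=b\cdot e_1=1+O(n^{-2}),\qquad\mu':=b'\cdot e_1=O(n^{-1}).
\]
With $y=nx_2$, consider the field
\be\label{squire}
ne^{ik_n\cdot x}\big(\psi_yb-i\alpha\psi e_2+\vartheta b'\big).
\ee
It solves the equation linearized at $\bar u_n$ provided that $\psi$ solves (\ref{os}) with $\mu U$ in place of $U$, and
\[
\vartheta_s+i\mu\alpha U\vartheta+\nu\Lambda\vartheta=i\mu'\alpha\psi\cos y .
\]
For $\psi$ we take the solution of Theorem \ref{thlin} (b) with $a=a_k$, evaluated at time $\mu s$. We solve for $\vartheta$ from $-\infty$, with zero boundary values. The maximum principle for $|\vartheta|$ gives $|\vartheta|\le Cn^{-1}e^{\sigma_1s}$.

Sum (\ref{squire}) over $k$ and take the real part. This is an exact no-slip solution $\Phi_n$ of the linearized equation, for $s$ below a constant independent of $n$, and
\be\label{Phin}
\|\Phi_n-n(\xi\Phi)^\sharp\|_Y\le Ce^{\sigma_1s}.
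\ee

\medskip
{\it Step 4. An ancient solution in the channel.} Let $W_n=\Phi_n+[r]_n$. By (\ref{rem}) and (\ref{Phin}),
\[
\|W_n-nw^\sharp\|_Y\le Ce^{\sigma_1s},\qquad\|W_n\|_Y\le Cne^{\sigma_1s}.
\]
Insert $\bar u_n+W_n$ in (\ref{ns}). The linear terms in $\Phi_n$ add up to a gradient. The other terms of order $n^3$ cancel, up to a gradient, by the cell equation for $r$. A factor $1/n$ is gained whenever a derivative falls on $\xi(x)$, or $2m_n$ is compared with $n$. So the residual is a gradient plus $E_n+\dv F_n$, where $F_n=W_n\otimes W_n-n^2(w\otimes w)^\sharp$ and
\[
\|E_n\|_X\le Cn^2e^{2\sigma_1s},\qquad\|F_n\|_X\le Cne^{2\sigma_1s}.
\]

Let $\mathcal U(t,t')$ be the no-slip propagator linearized at $\bar u_n$. It preserves each horizontal mode, so the energy estimate bounds its norm on $X$ by $e^{(s-s')/2}$. Since $\|\bar u_n\|_Y=n|s|$, Duhamel's formula shows that $\mathcal U$ satisfies (\ref{smooth}) when $t-t'\le c(ns')^{-2}$. For longer times we compose with the energy bound. So $\mathcal U$ satisfies (\ref{smooth}) for all $t>t'$, with an extra factor $e^{(s-s')/2}$, and with $t$ replaced by $n^{-2}\delta$, where $\delta=\min\{\tau-\tau',|s'|^{-2}\}$.

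We seek $u_n=\bar u_n+W_n+\rho$ for $t\le t_0=\tau_0/n^2$, by solving
\[
\rho(t)=-\int_{-\infty}^t\mathcal U(t,t')\,\PP\big[E_n+\dv(F_n+W_n\otimes\rho+\rho\otimes W_n+\rho\otimes\rho)\big]dt' .
\]
Use the norm $N=\sup e^{-s/2}\|\rho\|_X$. The norm of the right side is at most
\[
C\sup_{\tau\le\tau_0}\int_{-\infty}^\tau\delta^{-3/4}\Big(e^{(2\sigma_1-1/2)s'}+e^{\sigma_1s'}N+n^{-1/2}e^{s'/2}N^2\Big)d\tau',
\]
and differences obey the corresponding bound. Since $2\sigma_1>\frac12$, the map is a contraction on $\{N\le1\}$ for a sufficiently negative $\tau_0$, independent of $n$. The resulting solution is continuous in $X$, hence smooth, and $u_n(t_0)\in\cG$.

\medskip
{\it Step 5. Passing to the limit.} For $t\ge t_0$ let $V_n=\bar u_n+[w]_n$. Then $V_n=nv^\sharp+O(e^{-c\tau})$ in the $Y$ norm, and $\|V_n\|_Y\le Cne^{-c\tau}$. As in Step 4, its residual is $O(n^2e^{-c\tau})$ in the $X$ norm, up to a gradient. Also $\|u_n(t_0)-V_n(t_0)\|_X\le C$. So (\ref{hyp}) holds, with time counted from $t_0$ and $z_n=u_n(t_0)$.

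Let $\phi\in\cV$. Then $(\bar u_n\otimes\bar u_n,\nabla\phi)=0$, and $(\bar u_n(t_0),\phi)\to0$ by integration by parts. The equation for $u_n-\bar u_n$ gives
\[
(u_n(t_0)-\bar u_n(t_0),\phi)=\int_{-\infty}^{t_0}\big[(u_n-\bar u_n,\Delta\phi)+(u_n\otimes u_n-\bar u_n\otimes\bar u_n,\nabla\phi)\big]dt .
\]
Here $u_n=nv^\sharp+O(e^{\sigma_1s})$ in $L^2$, and $dt=n^{-2}d\tau$. Therefore
\[
(u_n(t_0),\phi)+\int_{t_0}^\infty(V_n\otimes V_n,\nabla\phi)dt=\int_\R\big((v\otimes v-\bar v\otimes\bar v)^\sharp,\nabla\phi\big)d\tau+o(1).
\]
By periodic averaging and dominated convergence, the right side tends to $(\Sigma(\xi),\nabla\phi)$. Lemma \ref{leimp} gives $\cI\Sigma(\xi)\in\cR$. This proves Lemma \ref{lemain}, and with it Theorem \ref{thmain}. \qed

\section{Exact arrival by a small time independent control}

The controls in Section 2 of \cite{Z} are zero on one time interval and stationary on the next. We show that an arbitrarily small control of this kind removes the error left in Theorem \ref{thmain}. The control acts on the whole channel, and the initial value is chosen rather than prescribed.

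\begin{proposition}
Let $D$ be the channel of Section 2. Let $z\in\Dom(A)$, $T>0$ and $\varepsilon>0$. There are $u_0\in\cG$, $T_0\in(0,T)$ and $f\in H$, with $\|f\|_{L^2}<\varepsilon$, such that
\[
\partial_tu+Au+\PP(u\cdot\nabla u)=f(x)\chi_{[T_0,T]}(t),\qquad u(0)=u_0,
\]
has a strong solution on $[0,T]$ with $u(T)=z$.
\end{proposition}

\begin{proof}
Norms are those of $H$. Write $B(u)=\PP(u\cdot\nabla u)$. It is Lipschitz on bounded sets from $\Dom(A^{7/8})\subset H^{7/4}$ to $\Dom(A^{1/8})=H\cap H^{1/4}$. Choose $z_1\in\cV$ such that $f_0=z_1+Az+B(z)$ has norm less than $\varepsilon/2$.

Shift time so that the last interval is $[-\delta,0]$. Put $u=z+tz_1+w$ and $f=f_0+f_1$. We need
\[
w_t+Aw=f_1+h,\qquad w(-\delta)=w_0,\qquad w(0)=0,
\]
where $h=B(z)-B(u)-tAz_1$. By Theorem \ref{thmain}, we can choose $w_0$ with $\|Aw_0\|\le\delta^2$ and $z-\delta z_1+w_0\in\cG$.

For given $h$, the condition $w(0)=0$ is equivalent to
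\[
f_1=-A(1-e^{-\delta A})^{-1}\Big(e^{-\delta A}w_0+\int_{-\delta}^0e^{tA}h(t)\,dt\Big).
\]
The spectral theorem gives
\[
\|f_1\|\le\delta^{-1}\|w_0\|+C\sup\|A^{1/8}h\|,
\]
\[
\sup\|A^{7/8}w\|\le\|A^{7/8}w_0\|+C\delta^{1/8}\big(\|f_1\|+\sup\|h\|\big).
\]
On the ball $\sup\|A^{7/8}w\|\le\delta$, we have $\|A^{1/8}h\|\le C\delta$, and $h$ is a Lipschitz function of $w$. So for small $\delta<T$ we obtain a contraction, and $\|f_1\|\le C\delta<\varepsilon/2$. Since $u(-\delta)\in\cG$, the solution extends without force to all earlier times. Take $T_0=T-\delta$.
\end{proof}

\end{document}
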